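\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\bf A uniform Edgeworth expansion for the drift MLE of a partially observed mixed fractional Ornstein--Uhlenbeck process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
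We study the maximum likelihood estimator (MLE) of the drift $\vartheta>0$ of a hidden Ornstein--Uhlenbeck process, driven by a mixed fractional Brownian motion or by a more general Gaussian noise. For \emph{every} linear observation scheme with independent Gaussian errors, the global MLE has an Edgeworth expansion with remainder at most $K/(\vartheta^2I)$. Here $I$ is the Fisher information of the data, and $K$ depends only on the noise of the signal. Consistent estimation is possible if and only if $I\to\infty$, and the MLE is then asymptotically normal.

For continuous observation on $[0,T]$ with equally distributed noises, the known central limit theorem becomes a finite-sample expansion, uniform in the drift, the gain and the horizon. Its exact rate is $T^{-1/2}$, and its correction term does not depend on the Hurst parameter. We also obtain the expansion when the two noises have different Hurst parameters.
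\end{abstract}

\section{Introduction}

Likelihood inference for hidden linear diffusions is well developed when the noises are Brownian; see \cite{Kut} and, for systems with feedback, \cite{GG}. With fractional noises the Markov property is lost, and much less is known. The basic model is
\begin{equation}\label{eq:model}
\begin{cases}
\dd X_t=-\vartheta X_t\,\dd t+\dd V_t,\\[0.3em]
\dd Y_t=\mu X_t\,\dd t+\dd W_t,
\end{cases}
\qquad X_0=Y_0=0,\quad t\in[0,T],
\end{equation}
where $V$ and $W$ are independent, $\mu\ne0$ is known, and $X$ is hidden.

Brouste and Kleptsyna \cite{BK} treated two fractional Brownian motions (fBm) with a common Hurst parameter $H$. They proved that the MLE satisfies
\begin{equation}\label{eq:old}
\sqrt T(\hat\vartheta-\vartheta)\Rightarrow\mathcal N(0,\cI(\vartheta)^{-1}),\qquad
\cI(\vartheta)=\frac1{2\vartheta}-\frac{2\vartheta}{\alpha(\alpha+\vartheta)}+\frac{\vartheta^2}{2\alpha^3},\quad\alpha=\sqrt{\vartheta^2+\mu^2}.
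\end{equation}
Chigansky and Kleptsyna \cite{CK} analysed the fully observed process driven by the mixed fBm $B+B^H$. The main result of Cai \cite{Cai}, which is our starting point, is \eqref{eq:old} for two copies of the mixed fBm. The method of \cite{BK,Cai} turns both noises into martingales with one kernel, so it needs them to have the same law. It gives no rate of convergence.

In other directions, the filtering error for unequal Hurst parameters was studied in \cite{ACKM}. Edgeworth expansions are known for the MLE of stationary long-memory sequences \cite{LRZ}. They are also known for a moment estimator in the fully observed fractional model \cite{TY}, where even the order of the correction depends on $H$. We know of no such result for \eqref{eq:model} with fractional noises.

We prove a finite-sample version of \eqref{eq:old} with no restriction on the Gaussian observation noise or on the sampling. Let $V$ be a continuous centred Gaussian process with stationary increments, $V_0=0$ and even spectral density $f$:
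\[
\E\Big|\int\psi\,\dd V\Big|^2=\int_\R|\hat\psi|^2f\,\dd\lambda,\qquad\hat\psi(\lambda)=\int e^{i\lambda t}\psi(t)\,\dd t .
\]
Put $\pi_a(\dd\lambda)=a\,\dd\lambda/(\pi(a^2+\lambda^2))$. We call $V$, or $f$, \emph{admissible} if $f,\log f\in L^1(\pi_1)$ and
\begin{equation}\label{eq:kappa}
\kappa=\kappa(f):=\sup_{a>0}\frac{\int f\,\dd\pi_a}{\exp\int\log f\,\dd\pi_a}<\infty .
\end{equation}
The logarithm of this ratio is the entropy functional used in \cite{BD}. For fBm, $f$ is a multiple of $|\lambda|^{1-2H}$ and $\kappa=1/\sin\pi H$. Geometric means are superadditive, so $\kappa(f_1+f_2)\le\max(\kappa(f_1),\kappa(f_2))$. Hence every \emph{fractional mixture}, that is, every non-zero finite linear combination of independent fBms, is admissible. For $B+B^H$ we have $\kappa\le1/\sin\pi H$.

Let $X$ be as in \eqref{eq:model}. An \emph{observation scheme} is a finite or countable family
\begin{equation}\label{eq:scheme}
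Y_j=\int_{[0,T]}X_t\,m_j(\dd t)+W_j .
\end{equation}
Here the $m_j$ are finite signed measures, and $(W_j)$ is any centred Gaussian family independent of $X$, possibly degenerate. The measures and the laws of the noises are known and do not depend on $\vartheta$. This covers \eqref{eq:model}, by taking $Y$ at rational times. It also covers time-varying gains, gaps in the record, irregular noisy sampling and non-stationary errors.

Let $\PP_\vartheta$ be the law of the data and $\ell$ the log-likelihood. The MLE $\hat\vartheta$ is any measurable maximiser of $\ell$ over the whole half-line $(0,\infty)$, defined arbitrarily if there is none. Put
\[
I=I(\vartheta)=\E_\vartheta\dot\ell(\vartheta)^2,\qquad I'=\partial_\vartheta I,\qquad
\Lambda=\E_\vartheta\dot\ell(\vartheta)^3,\qquad N=\vartheta^2I .
\]
We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

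\begin{theorem}\label{thm:main}
Let $V$ be admissible. There are $K,c>0$, depending only on an upper bound for $\kappa$, such that the following holds for all $T,\vartheta>0$ and all observation schemes.
\begin{enumerate}
\item[(a)] Let $0<s\le1/2$. With $\PP_\vartheta$-probability at least $1-Ke^{-cNs^2}$, the likelihood attains its maximum and $|\hat\vartheta-\vartheta|<s\vartheta$.
\item[(b)] If $N\ge1$, then $(|\Lambda|+|I'|)I^{-3/2}\le KN^{-1/2}$ and
\begin{equation}\label{eq:edge}
\sup_x\left|\PP_\vartheta\big(\sqrt I(\hat\vartheta-\vartheta)\le x\big)-\Phi(x)-\frac{2\Lambda+(\Lambda+3I')x^2}{12\,I^{3/2}}\,\varphi(x)\right|\le\frac KN .
\end{equation}
\item[(c)] For any sequence of horizons and schemes, with informations $I_n$, the following are equivalent:
\begin{enumerate}
\item[(i)] some sequence of estimators is consistent at every $\vartheta>0$;
\item[(ii)] $I_n(\vartheta)\to\infty$ for one $\vartheta>0$;
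\item[(iii)] for every $\vartheta>0$ the MLE is consistent and $\sqrt{I_n(\vartheta)}(\hat\vartheta_n-\vartheta)\Rightarrow\mathcal N(0,1)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

For the model \eqref{eq:model} we compute the coefficients. If $V$ and $W$ have spectral densities $f_V$ and $f_W$, set
\begin{equation}\label{eq:whittle}
f_\vartheta=f_W+\frac{\mu^2f_V}{\vartheta^2+\lambda^2},\qquad
\cI=\frac1{4\pi}\int_\R(\partial_\vartheta\log f_\vartheta)^2\dd\lambda,\qquad
\cJ=\frac1{2\pi}\int_\R(\partial_\vartheta\log f_\vartheta)^3\dd\lambda,
\end{equation}
and, with $\cI'=\partial_\vartheta\cI$,
\[
\rho_T=\sup_x\left|\PP_\vartheta\big(\sqrt{T\cI}(\hat\vartheta-\vartheta)\le x\big)-\Phi(x)-\frac{2\cJ+(\cJ+3\cI')x^2}{12\,\cI^{3/2}\sqrt T}\,\varphi(x)\right| .
\]

\begin{theorem}\label{thm:explicit}
Consider the model \eqref{eq:model}.
\begin{enumerate}
\item[(a)] Let $V$ and $W$ have the same admissible law. Then $\cI$ is given by \eqref{eq:old}, and
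\begin{equation}\label{eq:J}
\cJ=-\frac{3\mu^6(\vartheta^4+5\vartheta^3\alpha+9\vartheta^2\alpha^2+5\vartheta\alpha^3+\alpha^4)}{2\vartheta^2\alpha^5(\alpha+\vartheta)^5}.
\end{equation}
There is $K$, depending only on $\kappa$, such that for all $\vartheta$, $\mu$ and $T$,
\[
|I-T\cI|\le\frac K{\vartheta^2},\qquad\text{and}\qquad\rho_T\le\frac K{\vartheta^2T\cI}\quad\text{if }\vartheta^2T\cI\ge1 .
\]
\item[(b)] Let $V$ and $W$ be any two fractional mixtures, with Hurst parameters anywhere in $(0,1)$. For fixed $\vartheta$ and $\mu$, as $T\to\infty$,
\[
I=T\cI+O(\log T),\qquad\rho_T=O(T^{-1}\log T).
\]
\end{enumerate}
\end{theorem}

Part (a) contains \eqref{eq:old} for the models of \cite{BK} and \cite{Cai}, and shows that $H$ affects the distribution function of the MLE only at order $1/T$. Since $\cJ<0$, the choice $x=0$ shows that the Berry--Esseen rate is exactly $T^{-1/2}$ in both parts. In part (a), $\vartheta^2T\cI$ is comparable to $\vartheta T\min(1,\mu^4/\vartheta^4)$. The normal approximation therefore holds along every sequence of parameters for which this quantity diverges. For a gain $\mu_T\to0$, Theorem~\ref{thm:main}(c) shows that consistent estimation is possible exactly when $T\mu_T^4\to\infty$.

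The proofs use no filtering equations and no result of \cite{BK,CK,Cai}. They rest on the fact that the covariance of the signal is monotone in $\vartheta$ up to an operator of bounded rank, and that every scheme inherits this property. Section~\ref{sec:spec} sets up the spectral representation. Section~\ref{sec:lik} bounds the derivatives of the covariance by the Fisher information. Section~\ref{sec:global} locates the global maximum of the likelihood, and Section~\ref{sec:edge} completes the proof of Theorem~\ref{thm:main}. Theorem~\ref{thm:explicit} is proved in Section~\ref{sec:fisher}.

\section{Spectral representation of the model}\label{sec:spec}

\subsection{Notation and scaling}

The constants $K$ and $c$ may change from line to line and depend only on an upper bound for $\kappa$. Except in Section~\ref{sec:diff}, so do the constants in $O(\cdot)$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, and $\Id$ is the identity. We write $A\equiv A'$ if the rank of $A-A'$ is bounded by an absolute constant. If in addition both norms are at most $K$, then $\|A-A'\|_1\le K$.

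The time change $t\mapsto\vartheta t$ divides the parameter by $\vartheta$. It preserves $\kappa$, the class of schemes, $N$ and the ratios in \eqref{eq:edge}. \emph{We therefore take the true value to be $1$} and write $a$ for the running parameter. In the same way, any statement proved with base point $1$ transfers to every other base point with the same constants.

\subsection{The space of the noise and the resolvent}

A \emph{test function} is a complex function $\psi$ of bounded variation supported in $[0,T]$. Let $\cH$ be the closure in $L^2(f)$ of the transforms $\hat\psi$. It is isometric to the complexified Gaussian space of $(V_t)_{t\le T}$. Such spaces go back to Krein and de Branges, see \cite{DM}; we prove the facts that we need. Let $P$ be the projection onto $\cH$. For bounded $g$, let $\cT(g)F=P(gF)$, $F\in\cH$. Put
\[
r_a(\lambda)=\frac1{a+i\lambda},\qquad w_a(\lambda)=|ar_a(\lambda)|^2,\qquad
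R_a\psi(s)=\int_s^Te^{-a(t-s)}\psi(t)\,\dd t\quad(0\le s\le T).
\]
For $a>0$, the action of $R_a$ on $F=\hat\psi$ is
\begin{equation}\label{eq:Ra}
R_aF=r_aF-e_aF,\qquad e_aF:=F(ia)\,r_a .
\end{equation}
We abbreviate $R=R_1$.

\begin{lemma}\label{lem:szego}
For $a>0$ the operators $e_a$ and $R_a$ extend to $\cH$, and
\begin{equation}\label{eq:szego}
\|e_aF\|\le\sqrt\kappa\,\|r_aF\|,\qquad\|e_aF\|\le2\sqrt\kappa\,\big\|\lambda|r_a|^2F\big\|,\qquad\|aR_a\|\le1+\sqrt\kappa .
\end{equation}
The commutator $[P,r_a]$ has rank at most two, $R_a\equiv\cT(r_a)$, and
\begin{equation}\label{eq:E}
E:=R+R^*-2RR^*\equiv0 .
\end{equation}
\end{lemma}

\begin{proof}
The function $F=\hat\psi$ is entire and bounded in the upper half-plane, so $\log|F(ia)|\le\int\log|F|\,\dd\pi_a$. By Jensen's inequality,
\[
\int|F|^2f\,\dd\pi_a\ge|F(ia)|^2\exp\int\log f\,\dd\pi_a\ge\kappa^{-1}|F(ia)|^2\int f\,\dd\pi_a .
\]
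This is the first bound, and the third follows. For the second, apply the same argument to $\lambda F(\lambda)/(\lambda+ia)$, whose value at $ia$ is $F(ia)/2$.

By \eqref{eq:Ra}, $R_a\equiv\cT(r_a)$ and $(\Id-P)r_aP$ has rank at most one. The time reversal $\mathsf UF(\lambda)=e^{i\lambda T}F(-\lambda)$ is a unitary involution of $L^2(f)$. It preserves $\cH$ and conjugates $r_a$ to $\bar r_a$. So $(\Id-P)\bar r_aP$ has rank at most one as well, which proves the claim on the commutator. Finally, $E\equiv\cT(r_1+\bar r_1-2|r_1|^2)=0$.
\end{proof}

Let $h$ be bounded, and let $g$ be a polynomial of bounded degree in a bounded number of the functions $r_a,\bar r_a$. The commutator bound gives
\begin{equation}\label{eq:mult}
\cT(g)\cT(h)\equiv\cT(gh)\equiv\cT(h)\cT(g).
\end{equation}

We use two classical results on compact operators with spectrum $\{0\}$. If such an operator $A$ has $A+A^*$ Hilbert--Schmidt, then $A$ is Hilbert--Schmidt (Sakhnovich and Matsaev; see \cite[Ch.~III]{GK}). If $A$ is of trace class, then $\tr A=0$ (Lidskii; see \cite[Ch.~3]{Simon}).

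\begin{lemma}\label{lem:volterra}
The space $\cH$ consists of entire functions, and its point evaluations are continuous. Each $R_a$ is Hilbert--Schmidt with spectrum $\{0\}$. Moreover, $R_a+R_a^*$ is of trace class and $\tr(R_a+R_a^*)=T$.
\end{lemma}

\begin{proof}
Let $F=\hat\psi$ with $\|F\|\le1$. On $\R$ we have $2\log|F|\le|F|^2f+|\log f|$. The functions $F(z)$ and $e^{-izT}F(z)$ are bounded in the upper and lower half-planes respectively. Hence, for non-real $z$,
\[
\log|F(z)|\le T|\mathrm{Im}\,z|+\frac1{2\pi}\int\frac{|\mathrm{Im}\,z|}{|\lambda-z|^2}\big(|F|^2f+|\log f|\big)\dd\lambda .
\]
Average this over a unit disc. The averaged kernel is at most a multiple of $(1+\lambda^2)^{-1}$, locally uniformly in the centre. By subharmonicity these $F$ are locally uniformly bounded on $\mathbb C$, which proves the first claim.

Montel's theorem and $|r_a|\le1/|\lambda|$ show that $r_aP$ is compact, and so is $R_a$. Suppose $R_aF=\zeta F$ with $\zeta\ne0$. Then $(1-\zeta(a+iz))F(z)=F(ia)$ on $\mathbb C$. The left side has a zero, so $F(ia)=0$ and $F=0$. Thus the spectrum is $\{0\}$.

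By Fubini's theorem, $R_b-R_a=(a-b)R_bR_a$ on test functions for $a,b\ge0$. So the $R_a$ commute, and $R_0=(\Id-R)^{-1}R$ is also compact with spectrum $\{0\}$. The operator
\[
R_0+R_0^*=(\Id-R)^{-1}E(\Id-R^*)^{-1}
\]
has finite rank. Therefore $R_0$ and $R_a=R_0-aR_0R_a$ are Hilbert--Schmidt, and $\tr R_0R_a=0$. It remains to treat $a=0$. The operator $R_0+\mathsf UR_0\mathsf U$ maps $\psi$ to the constant $\int_0^T\psi$ on $[0,T]$. It has rank one and trace $T$. Adding its adjoint gives $2\tr(R_0+R_0^*)=2T$.
\end{proof}

\section{Likelihood and covariance operator}\label{sec:lik}

\subsection{Likelihood ratio}

Under the parameter $a$ we have $\int X\,\dd m=\int\psi_a\,\dd V$, where $\psi_a(s)=\int_{[s,T]}e^{-a(t-s)}m(\dd t)$. By Fubini's theorem $\psi_a=U_a\psi_1$, with
\[
U_a=(\Id+(a-1)R)^{-1}=\Id-(a-1)R_a .
\]
Let $\cG$ be the closed span of the $Y_j$ in complex $L^2(\PP_1)$. Define $J:\cG\to\cH$ by sending a linear combination of the $Y_j$ to the transform $\hat\psi_1$ of its signal part. Since signal and errors are independent, $J$ is well defined and $\|J\|\le1$. This is all that we use about the scheme. Under $\PP_a$ the covariance operator on $\cG$ is
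\begin{equation}\label{eq:C}
C_a=\Id-J^*J+J^*\Sigma_aJ,\qquad\Sigma_a=U_a^*U_a,\qquad\Sigma_a^{-1}=\Id+(a^2-1)RR^*+(a-1)E .
\end{equation}
All these operators are complexifications of real ones.

Thus $C_a$ is positive and invertible. By Lemma~\ref{lem:volterra}, $C_a-\Id$ is of trace class and analytic in $a$ in trace norm. Put $Q_a=C_a^{-1}$. For a real symmetric trace class operator $A$ on $\cG$, write $\xi[A]=\sum_j\lambda_j\xi_j^2$, where $\lambda_j$ are its eigenvalues and $\xi_j$ its real orthonormal eigenvectors. Under $\PP_1$ the $\xi_j$ are independent standard normal variables. By the Feldman--H\'ajek theorem the laws $\PP_a$ are equivalent, and
\begin{equation}\label{eq:lik}
\ell(a)=\log\frac{\dd\PP_a}{\dd\PP_1}=\frac12\log\det Q_a-\frac12\xi[Q_a-\Id].
\end{equation}
Since $\E_1|\xi[A]|\le\|A\|_1$, the local Taylor series of $\ell$ converge almost surely. We use the resulting analytic version.

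With $S=\dot C_1$ and $S_2=\ddot C_1$, the score is $\dot\ell(1)=\frac12(\xi[S]-\tr S)$. Also $I(a)=\frac12\tr(Q_a\dot C_a)^2$. Hence
\begin{equation}\label{eq:traces}
N=I=\tfrac12\tr S^2,\qquad\Lambda=\tr S^3,\qquad I'=\tr SS_2-\tr S^3 .
\end{equation}

\subsection{Derivatives of the covariance}

\begin{proposition}\label{prop:local}
There is $\varepsilon\in(0,1/2)$, depending only on $\kappa$, such that for $|a-1|\le\varepsilon$ and $1\le k\le4$,
\[
\|C_a-\Id\|\le\tfrac12,\qquad\|\partial_a^kC_a\|+\|\partial_a^kQ_a\|\le K,\qquad\|\partial_a^kC_a\|_2+\|\partial_a^kQ_a\|_2\le K\sqrt{1+N}.
\]
\end{proposition}

\begin{proof}
Put $D=RR^*+|E|$ and $G=D^{1/2}J$. Both have norm at most $K$. By \eqref{eq:C}, $S=-J^*(2RR^*+E)J$. Together with \eqref{eq:E} this gives
\[
G^*G=-\tfrac12S+J^*(|E|-\tfrac12E)J,\qquad\|G^*G\|_2\le K\sqrt{1+N}.
\]
Since $0\le RR^*\le D$ and $-D\le E\le D$, there are contractions $Z',Z''$ with $RR^*=D^{1/2}Z'D^{1/2}$ and $E=D^{1/2}Z''D^{1/2}$. Let $Z_a=(a^2-1)Z'+(a-1)Z''$. For complex $a$ in a small disc $|a-1|\le2\varepsilon$, the Neumann series for $\Sigma_a$ gives
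\[
C_a-\Id=-G^*Z_a(\Id+DZ_a)^{-1}G,\qquad\|C_a-\Id\|\le\tfrac12 .
\]
H\"older's inequality for Schatten norms gives $\|G^*ZG\|_2\le\|Z\|\,\|G^*G\|_2$ for every bounded $Z$. So on this disc both $C_a-\Id$ and $Q_a-\Id=-Q_a(C_a-\Id)$ have Hilbert--Schmidt norm at most $K\sqrt{1+N}$. Cauchy's estimates finish the proof.
\end{proof}

\section{Hellinger distance and the global maximum}\label{sec:global}

We bound the likelihood on Hellinger shells, as in \cite{IK,WS}. The main task is to bound the entropy of a shell uniformly in the scheme, although the parameter set is not compact.

\subsection{Approximate superadditivity}

For positive invertible trace class perturbations $A,A'$ of $\Id$, put
\begin{equation}\label{eq:d}
d(A,A')=\frac12\log\det\frac{A+A'}2-\frac14\log\det A-\frac14\log\det A'=\frac12\sum_j\log\frac{1+c_j}{2\sqrt{c_j}},
\end{equation}
where $c_j$ are the eigenvalues of $A^{-1/2}A'A^{-1/2}$. Then
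\[
d(a,b):=d(C_a,C_b)=-\log\int\sqrt{\dd\PP_a\,\dd\PP_b}
\]
is continuous in $(a,b)$. As long as the $c_j$ stay in a compact subset of $(0,\infty)$, the sum in \eqref{eq:d} is comparable to $\sum(c_j-1)^2$. By Proposition~\ref{prop:local}, $\|C_a-\Id-(a-1)S\|_2\le K(a-1)^2\sqrt{1+N}$. After decreasing $\varepsilon$, we obtain for $|a-1|\le\varepsilon$
\begin{equation}\label{eq:dlocal}
d(1,a)\le K(1+N),\qquad\text{and}\qquad d(1,a)\ge cN(a-1)^2\quad\text{if }N\ge1 .
\end{equation}

\begin{lemma}\label{lem:super}
There is $K_0=K_0(\kappa)$ such that, for all $0<a_0\le\dots\le a_n$,
\[
\sum_{j=1}^nd(a_{j-1},a_j)\le d(a_0,a_n)+K_0(n+1).
\]
\end{lemma}

\begin{proof}
By scaling, assume $a_0=1$. For $a=1+s\ge1$ define
\[
\check\Sigma_a=(\Id+(a^2-1)RR^*)^{-1},\qquad\check C_a=\Id-J^*J+J^*\check\Sigma_aJ .
\]
The family $\check C_a$ is non-increasing, and $\check C_a\equiv C_a$ because $\Sigma_a-\check\Sigma_a=-s\Sigma_aE\check\Sigma_a$.

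We first compare the two families. By \eqref{eq:szego}, $\|U_a\|\le K$ for $a\ge1$. Hence $\|F\|\le K\|F+sR^*F\|$, and then also $s\|R^*F\|\le K\|F+sR^*F\|$. Since $\|R\|\le K$, both forms
\[
\langle\Sigma_a^{-1}F,F\rangle=\|F+sR^*F\|^2,\qquad\langle\check\Sigma_a^{-1}F,F\rangle=\|F\|^2+(s^2+2s)\|R^*F\|^2
\]
are comparable to $\|F\|^2+s^2\|R^*F\|^2$. Therefore $K^{-1}\check C_a\le C_a\le K\check C_a$. If two operators are comparable in this sense and their difference has rank $k$, their log-determinants differ by at most $k\log K$. Applying this to the three determinants in \eqref{eq:d}, we get
\[
|d(a,b)-d(\check C_a,\check C_b)|\le K_0,\qquad a,b\ge1 .
\]

It remains to show that $d(A,A')+d(A',A'')\le d(A,A'')$ when $A\le A'\le A''$. By congruence we may take $A'=\Id$, $A=\Id-2D_1$ and $A''=\Id+2D_2$, with $D_1,D_2\ge0$. The claim then reads
\[
\det(\Id+D_2)\le\frac{\det(\Id-D_1+D_2)}{\det(\Id-D_1)}=\det\big(\Id+D_2^{1/2}(\Id-D_1)^{-1}D_2^{1/2}\big).
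\]
This holds because $(\Id-D_1)^{-1}\ge\Id$.
\end{proof}

If $b$ lies between $1$ and $a$, the lemma gives $d(1,a)\ge d(1,b)-3K_0$. Taking $b=1\pm\varepsilon$ and using \eqref{eq:dlocal}, we find
\begin{equation}\label{eq:sep}
d(1,a)\ge cN\min(1,(a-1)^2)-K,\qquad a>0 .
\end{equation}

Call $[a,b]$ \emph{short} if $d(a,t)\le K_0+1$ for all $t\in[a,b]$. The ratio $b/a$ of a short interval can be arbitrarily large. Given any $[a,b]$, start from $a_0=a$ and let $a_{j+1}$ be the first point after $a_j$ with $d(a_j,a_{j+1})=K_0+1$. If $a_n\le b$, Lemma~\ref{lem:super} gives $n(K_0+1)\le d(a,b)+K_0(n+2)$. Thus
\begin{equation}\label{eq:short}
[a,b]\text{ is a union of at most }d(a,b)+2K_0+1\text{ short intervals.}
\end{equation}

\subsection{Entropy of a short interval}

\begin{lemma}\label{lem:cover}
Let $[1,b]$ be short. Then $K^{-1}\Id\le C_a\le K\Id$ on $[1,b]$. For $0<\delta\le1$, the interval splits into at most $K\delta^{-7}$ sets, on each of which $\|Q_a-Q_{a'}\|_2\le\delta$.
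\end{lemma}

\begin{proof}
Formula \eqref{eq:d} gives the first claim, and also $\|C_a-\Id\|_2\le K$. It therefore suffices to prove the second claim for $C_a$, with $K\delta$ in place of $\delta$.

By \eqref{eq:Ra}, $U_aF=u_aF+(a-1)e_aF$, where $u_a=(1+i\lambda)/(a+i\lambda)$ and $|u_a|\le1$. Expanding $\|U_aF\|^2$, we obtain
\[
C_a=\Id-M_a+L_a,\qquad M_a=J^*\cT(1-|u_a|^2)J,
\]
where $L_a$ has rank at most two and $\|L_a\|_2\le K\|ae_aJ\|\le K$. In particular $\|M_b\|_2\le K$.

The operators $M_a$ are non-negative and non-decreasing. For $a\le a'$ we thus have $\tr M_a(M_{a'}-M_a)\ge0$, that is,
\begin{equation}\label{eq:mono}
\|M_{a'}-M_a\|_2^2\le\|M_{a'}\|_2^2-\|M_a\|_2^2 .
\end{equation}
So $[1,b]$ splits into $K\delta^{-2}$ sets on which $M_a$ varies by at most $\delta$.

Next we treat $L_a$. For $1\le t\le a\le2t$,
\[
|u_t|^2-|u_{2t}|^2=\frac{3t^2(1+\lambda^2)}{(t^2+\lambda^2)(4t^2+\lambda^2)}\ge\frac3{16}\,a^2\lambda^2|r_a|^4 .
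\]
The second bound in \eqref{eq:szego} now gives
\[
\|L_a\|_2^4\le K\|ae_aJ\|^4\le K\|M_{2t}-M_t\|_2^2 .
\]
By \eqref{eq:mono}, the sum of the right side over $t=2^k\le b/2$, $k\ge0$, is at most $K$. Hence $\|L_a\|_2\le\delta$ on $[1,b]$ outside at most $K\delta^{-4}$ dyadic intervals, counting the last incomplete one.

For $a\ge1$, both $a\partial_aU_a=-aR_aU_a$ and $a\partial_a|u_a|^2$ are bounded by $K$. Since $L_a-L_{a'}$ has rank at most four, $\|L_a-L_{a'}\|_2\le K|\log(a/a')|$. Each exceptional interval thus splits into $K/\delta$ pieces on which $L_a$ varies by at most $\delta$. This gives $K\delta^{-5}$ sets for $L_a$. Intersect them with the sets found for $M_a$.
\end{proof}

\subsection{Maximal inequality}

\begin{proposition}\label{prop:max}
For all $y\ge0$,
\[
\E_1\sup\{e^{3\ell(a)/4}:a>0,\ d(1,a)\ge y\}\le Ke^{-y/3}.
\]
\end{proposition}

\begin{proof}
By continuity of $\ell$ and monotone convergence, it is enough to bound suprema over finite sets.

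We first show that a short interval splits into at most $K$ sets $\Theta$ such that, for each $b\in\Theta$,
\begin{equation}\label{eq:block}
\E_be^{2\Delta}\le2,\qquad\Delta:=\sup_{a\in\Theta}(\ell(a)-\ell(b))\ge0 .
\end{equation}
This statement does not involve the base point, so we may let the interval start at $1$. Take the sets of Lemma~\ref{lem:cover} with $\delta=\delta_0$, to be chosen. Put $A_a=C_b^{1/2}(Q_a-Q_b)C_b^{1/2}$. The process $\ell(a)-\ell(b)$ has under $\PP_b$ the same law as the left side of
\[
\tfrac12\log\det(\Id+A_a)-\tfrac12\xi[A_a]\le-\tfrac12(\xi[A_a]-\tr A_a)=:\zeta_a
\]
has under $\PP_1$. Let $\|\cdot\|_{\exp}$ be the Orlicz norm for $e^x-1$. The moment generating function of $\chi^2_1$ gives $\|\zeta_a-\zeta_{a'}\|_{\exp}\le K\|Q_a-Q_{a'}\|_2$, and $\zeta_b=0$. The chaining inequality \cite[Corollary~2.2.5]{VW} bounds the Orlicz norm of the supremum by a multiple of the integral of $\log(1+\text{packing number})$ up to the diameter. Thus
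\[
\Big\|\sup_\Theta|\zeta_a|\Big\|_{\exp}\le K\int_0^{\delta_0}\log(1+K\delta^{-7})\,\dd\delta .
\]
This is at most $1/2$ for a small $\delta_0=\delta_0(\kappa)$, which proves \eqref{eq:block}.

Now return to the true base point. For such $\Theta$ and any $b\in\Theta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\E_1\sup_\Theta e^{3\ell/4}\le\big(\E_1e^{\ell(b)/2}\big)^{1/2}\big(\E_1e^{\ell(b)+3\Delta/2}\big)^{1/2}\le\sqrt2\,e^{-d(1,b)/2}.
\end{equation}
Consider a finite subset of the shell $\{a:n\le d(1,a)<n+1\}$. Apply \eqref{eq:short} between $1$ and each of its two extreme points. The subset is then covered by $K(n+1)$ sets $\Theta$ that meet it, and in each we choose $b$ in the shell. By \eqref{eq:cs} the shell contributes at most $K(n+1)e^{-n/2}$. Sum over $n\ge\lfloor y\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By \eqref{eq:sep}, Proposition~\ref{prop:max} and Markov's inequality,
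\[
\PP_1\Big(\sup_{|a-1|\ge s}\ell(a)\ge0\Big)\le Ke^{-cNs^2}.
\]
Since $\ell$ is continuous and $\ell(1)=0$, outside this event the maximum is attained, and only in $(1-s,1+s)$.
\end{proof}

\section{Asymptotics of the score and the Edgeworth expansion}\label{sec:edge}

We pass from the estimator to the sign of the score. This device, and the form of the correction term, are classical for independent observations; see Pfanzagl \cite{Pf1,Pf2}.

\subsection{Gaussian quadratic forms}

The next lemma is standard. We include the proof because we need an absolute constant.

\begin{lemma}\label{lem:chaos}
Let $Z=\sum_j\lambda_j(\xi_j^2-1)$ have variance one, with $|\lambda_j|\le\eta$, and let $\gamma=\E Z^3$. For an absolute constant $C$,
\[
\sup_y\Big|\PP(Z\le y)-\Phi(y)-\frac\gamma6(1-y^2)\varphi(y)\Big|\le C\eta^2 .
\]
\end{lemma}

\begin{proof}
We have $\sum\lambda_j^2=1/2$ and $\gamma=8\sum\lambda_j^3$, so $|\gamma|\le4\min(\eta,1)$. We may assume that $\eta$ is small. Let $\chi$ be the characteristic function of $Z$. For a small absolute $c_0$ and $|t|\le c_0/\eta$, the difference between $\log\chi(t)$ and $-t^2/2+\gamma(it)^3/6$ is at most $C\eta^2t^4$. Hence
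\[
\big|\chi(t)-e^{-t^2/2}(1+\gamma(it)^3/6)\big|\le C\eta^2(t^4+t^6)e^{-t^2/4}.
\]
For all $t$, concavity of the logarithm gives
\[
|\chi(t)|=\prod_j(1+4\lambda_j^2t^2)^{-1/4}\le(1+4\eta^2t^2)^{-1/(8\eta^2)}.
\]
So $\int_{|t|>c_0/\eta}|\chi(t)/t|\,\dd t\le C\eta^2$, and the same is true for the approximating function. Apply Esseen's smoothing inequality and let the cutoff tend to infinity.
\end{proof}

\subsection{Expansion of the estimator}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $N\ge1$, $p=\tr S^3/N$ and $q=\tr(SS_2)/N$. By Proposition~\ref{prop:local}, $|p|+|q|\le K$. With \eqref{eq:traces}, this proves the first claim.

Let $a=1+s$ with $|s|\le\varepsilon$. By \eqref{eq:lik}, $\dot\ell(a)=h(a)+Z(a)$, where
\[
h(a)=\tfrac12\tr\big((C_a-\Id)\dot Q_a\big),\qquad Z(a)=-\tfrac12\big(\xi[\dot Q_a]-\tr\dot Q_a\big).
\]
We have $\dot Q_1=-S$ and $\ddot Q_1=2S^2-S_2$. Taylor's formula and Proposition~\ref{prop:local} give $h'(a)=-N(1+O(|s|))$ and
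\begin{equation}\label{eq:taylor}
\begin{aligned}
h(a)&=-Ns\big(1-(p-\tfrac34q)s+O(s^2)\big),\\
v(a):=\E_1Z(a)^2=\tfrac12\tr\dot Q_a^2&=N\big(1-(2p-q)s+O(s^2)\big),\\
\E_1Z(a)^3=-\tr\dot Q_a^3&=N\big(p+O(|s|)\big).
\end{aligned}
\end{equation}
Decrease $\varepsilon$ so that $h'\le-N/2$ and $v\ge N/2$.

We first check concavity. On $[1-\varepsilon,1+\varepsilon]$ we have $\sup|Z'|\le|Z'(1)|+\int|Z''|$. By Proposition~\ref{prop:local},
\begin{equation}\label{eq:concave}
\E_1\sup|Z'|^2\le KN .
\end{equation}
By Chebyshev's inequality and part (a), outside an event of probability $K/N$ we have $\ddot\ell<0$ on this interval and $|\hat\vartheta-1|<\varepsilon$. In that case $\hat\vartheta\le a$ if and only if $\dot\ell(a)\le0$.

Now put $x=s\sqrt N$ and apply Lemma~\ref{lem:chaos} to $Z(a)/\sqrt{v(a)}$, with $\eta=K/\sqrt N$. We get
\[
\PP_1\big(\sqrt N(\hat\vartheta-1)\le x\big)=\Phi(y)+\frac\gamma6(1-y^2)\varphi(y)+O(1/N),
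\]
where, by \eqref{eq:taylor},
\[
y=-\frac{h(a)}{\sqrt{v(a)}}=x+\frac{qx^2}{4\sqrt N}+O\Big(\frac{|x|^3}N\Big),\qquad\gamma=\frac p{\sqrt N}+O\Big(\frac{|x|}N\Big).
\]
For small $\varepsilon$ we have $|y-x|\le|x|/2$. In the Taylor expansion at $x$, the Gaussian factor then absorbs all powers of $x$. Uniformly in $|x|\le\varepsilon\sqrt N$, the probability equals
\[
\Phi(x)+\frac{\varphi(x)}{\sqrt N}\Big(\frac q4x^2+\frac p6(1-x^2)\Big)+O(1/N).
\]
Since $\Lambda=pN$ and $I'=(q-p)N$, this is \eqref{eq:edge}. For $x>\varepsilon\sqrt N$, the probability and its approximation are both within $K/N$ of $1$, by part (a). For $x<-\varepsilon\sqrt N$ both are within $K/N$ of $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Clearly (iii) implies (i). If $I_n(1)$ is bounded along a subsequence, then by \eqref{eq:dlocal} the Hellinger affinity of $\PP_1$ and $\PP_{1+\varepsilon}$ is bounded below along it. No estimator is then consistent at both points, so (i) implies (ii).

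Proposition~\ref{prop:local} and scaling give $a^2I(a)\le K(1+b^2I(b))$ whenever $|a/b-1|\le\varepsilon$. Hence divergence of $I_n$ at one point spreads, in finitely many steps, to any other point. Parts (a) and (b) then give (iii).
\end{proof}

\begin{remark}
Local asymptotic normality also follows when $N\to\infty$. Indeed, \eqref{eq:concave} and the estimate of $h'$ give $\ell(1+u/\sqrt N)=u\dot\ell(1)/\sqrt N-u^2/2+O_{\PP}(N^{-1/2})$ for fixed $u$, and Lemma~\ref{lem:chaos} applies to the score. If $\hat\vartheta$ is projected onto a fixed compact interval containing $\vartheta$ in its interior, part (a) gives convergence of all moments of the normalised error.
\end{remark}

\section{Derivation of the Fisher information via trace formulas}\label{sec:fisher}

We now consider \eqref{eq:model}. The time change replaces $(\vartheta,\mu,T)$ by $(1,\mu/\vartheta,\vartheta T)$. It preserves $\rho_T$, $\vartheta^2T\cI$ and both classes of noises, so we again take $\vartheta=1$. Put
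\[
g_1=\frac{\partial_af_a}{f_a}\Big|_{a=1}=-\frac{2\mu^2w_1^2f_V}{f_W+\mu^2w_1f_V},\qquad g_2=\frac{\partial_a^2f_a}{f_a}\Big|_{a=1}=(1-4w_1)g_1 .
\]
Then $|g_1|\le2w_1$, $|g_2|\le3|g_1|$ and $\cI'=\frac1{2\pi}\int(g_1g_2-g_1^3)$.

\subsection{Reduction to traces}

\begin{lemma}\label{lem:transfer}
Let $\omega\ge1$. Suppose that $\tr S^2$, $\tr S^3$ and $\tr SS_2$ differ by at most $\omega$ from $T/2\pi$ times the integrals of $g_1^2$, $g_1^3$ and $g_1g_2$ respectively. Then $|I-T\cI|\le\omega$. If $T\cI\ge1$, then also $\rho_T\le K\omega/(T\cI)$.
\end{lemma}

\begin{proof}
By \eqref{eq:traces}, $|I-T\cI|\le\omega$, $|\Lambda-T\cJ|\le\omega$ and $|I'-T\cI'|\le2\omega$. The bounds on $g_1,g_2$ give $|\cJ|+|\cI'|\le K\cI$. So $\rho_T\le K$, which suffices if $T\cI\le2\omega$. Otherwise $N\ge T\cI/2\ge1$. Apply \eqref{eq:edge} at the point $x\sqrt{I/(T\cI)}=x(1+O(\omega/(T\cI)))$. The change of argument and the change of coefficients each cost $O(\omega/(T\cI))$, uniformly in $x$.
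\end{proof}

\begin{lemma}\label{lem:trace}
Let $f$ be admissible, and let $g=w_{a_1}\cdots w_{a_n}$ with $1\le n\le6$ and any $a_j>0$. Then $\cT(g)$ is of trace class and
\[
\Big|\tr\cT(g)-\frac T{2\pi}\int_\R g\,\dd\lambda\Big|\le K .
\]
\end{lemma}

\begin{proof}
Use repeatedly the identity
\[
(ar_a)(b\bar r_b)=\frac b{a+b}\,ar_a+\frac a{a+b}\,b\bar r_b .
\]
Since $g$ is real, it is a convex combination of functions $\mathrm{Re}\,h$, where $h=\prod_{j=1}^kb_jr_{b_j}$ and $1\le k\le12$. By Lemma~\ref{lem:szego}, $\cT(h)\equiv\prod b_jR_{b_j}$, and both sides have norm at most $K$. So $\tr\cT(\mathrm{Re}\,h)$ is within $K$ of the trace of the real part of this product.

If $k=1$, that trace is $b_1T/2=\frac T{2\pi}\int\mathrm{Re}\,h$ by Lemma~\ref{lem:volterra}. If $k\ge2$, the product is of trace class with spectrum $\{0\}$, so its trace vanishes. In that case $\int h=0$ too, as one sees by closing the contour in the lower half-plane.
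\end{proof}

\subsection{Noises with the same law}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}(a)]
Under $\PP_a$, the variance of $\int\psi\,\dd Y$ is $\langle\Gamma_a\hat\psi,\hat\psi\rangle$, where $\Gamma_a=\Id+\mu^2R_a^*R_a$. The map $\int\psi\,\dd Y\mapsto\Gamma_1^{1/2}\hat\psi$ identifies $\cG$ with $\cH$, and then
\begin{equation}\label{eq:ident}
C_a=\Gamma_1^{-1/2}\Gamma_a\Gamma_1^{-1/2}.
\end{equation}
Let $A=R^*R\equiv\cT(w_1)$. From $\partial_aR_a=-R_a^2$ and \eqref{eq:mult} we get
\[
\dot\Gamma_1\equiv-2\mu^2A^2,\qquad\ddot\Gamma_1\equiv-2\mu^2A^2(\Id-4A),\qquad\Gamma_1^{-1}\equiv\cT\big((1+\mu^2w_1)^{-1}\big).
\]
Since $A$ commutes with $\Gamma_1$, it follows that
\begin{equation}\label{eq:symbols}
S\equiv\cT(g_1),\qquad S_2\equiv\cT(g_2),
\end{equation}
where now $g_1=-2(\mu/\alpha)^2w_1w_\alpha$. By \eqref{eq:mult},
\[
S^2\equiv\cT(g_1^2),\qquad S^3\equiv\cT(g_1^3),\qquad SS_2\equiv\cT(g_1g_2).
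\]
All six operators have norm at most $K$, uniformly in $\mu$, by Proposition~\ref{prop:local} and the bounds on $g_1,g_2$. So the corresponding traces differ by at most $K$. As $|\mu|\le\alpha$, Lemma~\ref{lem:trace} shows that Lemma~\ref{lem:transfer} applies with $\omega=K$.

It remains to evaluate \eqref{eq:whittle}. For general $\vartheta$,
\[
\partial_\vartheta\log f_\vartheta=-\frac{2\vartheta\mu^2}{(\vartheta^2+\lambda^2)(\alpha^2+\lambda^2)},\qquad
\frac1{2\pi}\int_\R\frac{\dd\lambda}{(a^2+\lambda^2)(b^2+\lambda^2)}=\frac1{2ab(a+b)} .
\]
Differentiate the last identity once in each of $a^2$ and $b^2$, and set $(a,b)=(\vartheta,\alpha)$. This gives
\[
\cI=\frac{\mu^4(\vartheta^2+3\vartheta\alpha+\alpha^2)}{2\vartheta\alpha^3(\alpha+\vartheta)^3},
\]
which equals the expression in \eqref{eq:old} because $\mu^2=\alpha^2-\vartheta^2$. It also shows that $\vartheta^2\cI$ is comparable to $\vartheta\mu^4/\alpha^4$. Differentiating twice in each variable gives \eqref{eq:J}.
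\end{proof}

\subsection{Noises with different Hurst parameters}\label{sec:diff}

Let $V$ and $W$ be fractional mixtures and $T\ge2$. Here $C$ and the constants in $O(\cdot)$ may depend on the noises, on $\mu$ and on the functions $g,h$ below, but not on $T$.

Put $f=f_W+\mu^2w_1f_V$. This function is comparable to $|\lambda|^{\beta_0}$ on $|\lambda|\le1$ and to $|\lambda|^{\beta_1}$ on $|\lambda|\ge1$, with $\beta:=\max(|\beta_0|,|\beta_1|)<1$. For non-zero $\lambda$ and $u$ it satisfies
\begin{equation}\label{eq:reg}
|\lambda f'(\lambda)|+|\lambda^2f''(\lambda)|\le Cf(\lambda),\qquad f(u)\le Cf(\lambda)\big(|u/\lambda|^\beta+|u/\lambda|^{-\beta}\big).
\end{equation}
The second bound gives $\int f\,\dd\pi_a\le Cf(a)$ and $\int\log f\,\dd\pi_a\ge\log f(a)-C$. So $f$ is admissible. In this subsection $\cH$, $P$ and $\cT$ are built from this $f$.

\begin{lemma}\label{lem:log}
Let $g$ and $h$ be real, even and $C^1$ away from $0$, with $|g|+|\lambda g'|+|h|+|\lambda h'|\le Cw_1$. Then
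\[
\tr\cT(g)=\frac T{2\pi}\int_\R g\,\dd\lambda+O(\log T),\qquad\|\cT(g)\cT(h)-\cT(gh)\|_1=O(\log T).
\]
\end{lemma}

\begin{proof}
Let $k$ be the reproducing kernel of $\cH$ and $\varrho(\lambda)=k(\lambda,\lambda)f(\lambda)$, so that $\tr\cT(g)=\int g\varrho$. Fix $\lambda\ne0$ and take $\psi(t)=e^{-i\lambda t}$ on $[0,T]$. Then $\hat\psi(\lambda)=T$ and
\[
\|\hat\psi\|^2-2\pi Tf(\lambda)=\int_0^\infty\frac{4\sin^2(Tu/2)}{u^2}\big(f(\lambda+u)+f(\lambda-u)-2f(\lambda)\big)\dd u\le\frac{Cf(\lambda)}{|\lambda|}.
\]
For the last step, split the integral at $u=|\lambda|/2$ and use \eqref{eq:reg}. Since $k(\lambda,\lambda)\ge T^2/\|\hat\psi\|^2$, we get
\[
\varrho(\lambda)-\frac T{2\pi}\ge-C\min(T,|\lambda|^{-1}).
\]
By Lemma~\ref{lem:trace}, $\int(\varrho-T/2\pi)w_1=O(1)$. Together these give
\begin{equation}\label{eq:L1}
\int_\R\Big|\varrho-\frac T{2\pi}\Big|w_1\,\dd\lambda=O(\log T),
\end{equation}
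and the first claim follows.

For the second claim, note that $\cT(gh)-\cT(g)\cT(h)=Pg(\Id-P)hP$. It suffices to prove $\|[P,g]\|_2^2=O(\log T)$, since the same bound then holds for $h$. We have
\[
\|[P,g]\|_2^2=\iint|g(\lambda)-g(u)|^2\,\dd\Pi,\qquad\dd\Pi=|k(\lambda,u)|^2f(\lambda)f(u)\,\dd\lambda\,\dd u .
\]
The measure $\Pi$ is symmetric, with marginal density $\varrho$, so we may restrict to $|\lambda|\le|u|$. The region $|\lambda|\le1/T$ contributes $O(\log T)$ by \eqref{eq:L1}. If $a\le|\lambda|\le2a$ and $|u|\ge|\lambda|$, then
\[
|g(\lambda)-g(u)|\le\frac C{1+a^2}\,\frac{|u|-|\lambda|}{|u|}\le\frac C{1+a^2}\,|ar_a(\lambda)-ar_a(u)| .
\]
The first inequality uses the bound on $g'$ when $|u|\le2|\lambda|$, and the bound on $g$ otherwise. By Lemma~\ref{lem:szego}, $\|[P,ar_a]\|_2^2\le8$. So this region contributes at most $C(1+a^2)^{-2}$. Sum over $a=2^j/T$, $j\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}(b)]
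Write $\|\cdot\|_V$ and $\|\cdot\|_W$ for the norms of $L^2(f_V)$ and $L^2(f_W)$. With $F=\hat\psi$, the variance of $\int\psi\,\dd Y$ under $\PP_a$ is
\begin{equation}\label{eq:var}
\|F\|_W^2+\mu^2\|r_aF-F(ia)r_a\|_V^2 .
\end{equation}
Lemma~\ref{lem:szego} for $W$ gives $|F(ia)|\le C\|F\|_W$ for $a$ near $1$. So \eqref{eq:var} is comparable to the squared norm of $F$ in $L^2(f)$. It defines a positive invertible operator $\Gamma_a$ on $\cH$, and \eqref{eq:ident} holds.

Expand the square in \eqref{eq:var}. The result is $\langle\cT(f_a/f)F,F\rangle$ plus a Hermitian form in the two functionals $F(ia)$ and $\langle r_aF,r_a\rangle_V$. For each test function, all terms are smooth in $a$. Differentiating, we find $\Gamma_1\equiv\Id$, $\dot\Gamma_1\equiv\cT(g_1)$ and $\ddot\Gamma_1\equiv\cT(g_2)$. Hence $\Gamma_1^{-1/2}\equiv\Id$, and \eqref{eq:symbols} holds again.

By Proposition~\ref{prop:local}, $S$ and $S_2$ are bounded uniformly in $T$. So $\tr S^2$, $\tr S^3$ and $\tr SS_2$ differ by $O(1)$ from the traces of $\cT(g_1)^2$, $\cT(g_1)^3$ and $\cT(g_1)\cT(g_2)$. The functions $g_1$, $g_2$ and their products satisfy the assumptions of Lemma~\ref{lem:log}, by \eqref{eq:reg} and $|\lambda f_V'|\le f_V$. Therefore Lemma~\ref{lem:transfer} applies with $\omega=C\log T$.
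\end{proof}

\end{document}
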